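# A Short Proof of Efficiency for Cross-Fit Estimators in Hybrid Trials

Claude

*Autonomous unpublished manuscript*

**Summary.** We study inference for the average treatment effect in a randomized trial that borrows external controls. Theorem 2 of Valancius et al. (2023) asserts that two cross-fit estimators are asymptotically normal and efficient, with valid Wald intervals. They are the augmented inverse probability weighted (AIPW) estimator and the targeted maximum likelihood estimator (TMLE). We give one short proof for both. Targeting moves each outcome regression monotonically, so the only delicate error term is an average of partial sums of independent variables, which Doob's inequality controls. No von Mises expansion, entropy bound, or limit theory for the targeting parameter is needed. Two examples settle how the assertion about TMLE must be read.

**Key words:** Cross-fitting; Double robustness; External controls; Targeted learning.

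## 1. Introduction

External controls can sharpen a small trial, but using them requires several nuisance functions to be estimated. Valancius et al. (2023) state that inference remains efficient when these functions are learned flexibly, provided that certain products of their errors are small. A proof has two obstacles to overcome. **(1)** The control weights involve an estimated variance ratio, which may converge arbitrarily slowly. **(2)** TMLE updates the outcome regressions using the observations on which they are then evaluated, so cross-fitting no longer supplies independence.

We remove (1) by comparing the fitted weights with weights built from the true propensity scores and the *fitted* variance ratio. These balance the covariates exactly in expectation. For (2), that balance supplies independent centered variables once the covariates are fixed, and monotonicity of the update arranges them into partial sums. AIPW is the case in which the update does not move.

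### 1.1 Related Work

Li et al. (2023) derived the efficient influence curve and the AIPW estimator, and noted that consistency does not depend on the variance ratio. Gao et al. (2025) and Xu et al. (2026) develop further efficient methods for borrowing external data.

The closest work is the proof of Valancius et al. (2023), which follows Kennedy (2023). It combines a von Mises expansion with four lemmas: one on sample splitting, one on continuity of the influence curve, and two on the remainder. The sample-splitting lemma requires a fit independent of the evaluation fold, so it does not address (2).

For AIPW, the simplest argument we know is the three-term decomposition of debiased machine learning (Chernozhukov et al., 2018, 2023). We borrow it, changing only the weight at which it is centered.

For logistic TMLE, the established treatment of (2) is due to Zheng and van der Laan (2010); see also Levy (2018, Section 3). It requires the targeting parameter to converge, bounds the entropy of a class indexed by that parameter, and invokes a maximal inequality proved by chaining. This route remains in use (Kim et al., 2026). Liu et al. (2026) analyze a different TMLE through its targeting dynamics, assuming that every initial fit converges faster than $n^{-1/4}$.

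Our simplification is to replace those three steps by monotonicity. It is classical that monotone families are small (van der Vaart and Wellner, 1996), and we claim no novelty for the level-set device in our Lemma. We are not aware of its earlier use for TMLE.

### 1.2 Outline

Section 2 fixes notation, and Section 3 defines the estimators and states the theorem. Section 4 shows that two other readings of the original statement are false. The full proof is in Sections S.1 and S.2 of the Supporting Information.

## 2. Setting

### 2.1 Data Structure

We observe $n$ independent copies of $O=(Y,X,A,D)$, comprising an outcome, covariates, a binary treatment, and an indicator of trial membership. External subjects have $D=A=0$. Put
$$q=\Pr(D=1),\qquad \pi_d(X)=\Pr(D=1\mid X),\qquad \pi_a(X)=\Pr(A=1\mid X,D=1),$$
$$r(X)=\frac{\operatorname{Var}(Y\mid X,A=0,D=1)}{\operatorname{Var}(Y\mid X,D=0)},\qquad \eta=(\pi_a,\pi_d,r).$$
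We write $\mathbb P_n$ for the sample average. The norm $\|\cdot\|$ is the $L_2(\mathbb P)$ norm over a fresh observation, with all fitted quantities held fixed.

### 2.2 Target Parameter

Randomization, consistency, and mean exchangeability of the controls enter only through two consequences. There are functions $m_0,m_1$ with
$$E[Y\mid X,A,D]=m_A(X),\tag{1}$$
and the average treatment effect in the trial population is $\tau=E[m_1(X)-m_0(X)\mid D=1]$.

## 3. Estimation

### 3.1 Efficient Estimators

Suppressing the argument $X$, define
$$W_1(\eta)=\frac{DA}{\pi_a},\qquad W_0(\eta)=\pi_d\,\frac{D(1-A)+(1-D)r}{\pi_d(1-\pi_a)+(1-\pi_d)r}.$$
The weight $W_j$ vanishes unless $A=j$. For a pair $g=(g_0,g_1)$ of functions of $X$, let
$$\psi_j(g,\eta)=Dg_j+W_j(\eta)(Y-g_j),\qquad \psi=\psi_1-\psi_0,\qquad \phi=\frac{\psi(m,\eta)-D\tau}{q}.$$
By (1), $E\phi=0$. Li et al. (2023, Proposition 1) show that $\phi$ is the efficient influence curve for $\tau$ in the model (1), so that $\sigma^2=E\phi^2$ is the efficiency bound. As in the original paper, this fact serves only to identify the limit as efficient.

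Split the sample at random into a fixed number of folds of nearly equal size. For each fold, fit $\hat\eta$ and $\hat m$ on the other folds, called its *training data*. In every average, an observation is evaluated with the fits belonging to its fold. Both estimators have the form
$$\hat\tau=\frac{\mathbb P_n\psi(g,\hat\eta)}{\hat q},\qquad \hat q=\mathbb P_nD.\tag{2}$$
The variance estimate is $\hat\sigma^2=\mathbb P_n\hat\phi^2$, where $\hat\phi=\{\psi(g,\hat\eta)-D\hat\tau\}/\hat q$.

**AIPW** takes $g=\hat m$.

**TMLE** takes $g=m^*$, where the updated regressions are functions of $X$ that solve
$$\mathbb P_n\big[\{W_1(\hat\eta)-W_0(\hat\eta)\}(Y-m_A^*)\big]=0\tag{3}$$
(Valancius et al., 2023, Section 4.3). Then (2) equals the plug-in estimate $\mathbb P_n[D(m_1^*-m_0^*)]/\hat q$.

The update is logistic (Gruber and van der Laan, 2010). For $Y\in[l,u]$ and $\hat m_j\in(l,u)$, put $L(y)=\operatorname{logit}\{(y-l)/(u-l)\}$ and
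$$g_j^t=L^{-1}\{L(\hat m_j)+th_j\},\qquad h_1=\frac1{\hat\pi_a},\qquad h_0=\frac{\hat\pi_d}{\hat\pi_d(1-\hat\pi_a)+(1-\hat\pi_d)\hat r}.\tag{4}$$
Take $m_1^*=g_1^{t}$ and $m_0^*=g_0^{-t}$, with $t$ solving (3). The left side of (3) is continuous and decreasing in $t$. It changes sign, and so has a root, once two internal controls have different outcomes.

Equation (3) is the score equation of a logistic regression with offset $L(\hat m_A)$, covariate $(2A-1)h_A$, and case weight $D+(1-D)\hat r$. When $\hat r\equiv1$, this is exactly the recipe in Section 1.11 of the original Supporting Information. For other $\hat r$, that recipe places $\hat r$ in the covariate. Its control predictions then depend on $D$, contrary to the definition above, and Example 1 shows that the conclusion can fail.

### 3.2 Inference

We impose the following conditions for each fold and for $j=0,1$.

**Condition 1** (*Bounds*). For constants $\epsilon>0$ and $R<\infty$, both $\eta(X)$ and $\hat\eta(X)$ lie in $[\epsilon,1-\epsilon]\times[\epsilon,1]\times[0,R]$. Also $E(Y-m_A)^2<\infty$ and $0<\sigma^2<\infty$.

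**Condition 2** (*Consistency*). $\|\hat\eta-\eta\|=o_{\mathbb P}(1)$ and $\|g_j-m_j\|=o_{\mathbb P}(1)$.

**Condition 3** (*Product rates*). $d_j\|g_j-m_j\|=o_{\mathbb P}(n^{-1/2})$, where $d_1=\|\hat\pi_a-\pi_a\|$ and $d_0=d_1+\|\hat\pi_d-\pi_d\|$.

These are the hypotheses of the original theorem, with bounded residuals relaxed to square-integrable ones. The original rates use the norm of the trial population, which is equivalent to ours because $\epsilon\le\pi_d\le1$. The original assumption $r>0$ gives $\sigma^2>0$, and its conclusion presupposes $\sigma^2<\infty$.

For TMLE, Conditions 2 and 3 concern the updated regressions. This is the original convention, stated after display (4) in Section 1.12 of that Supporting Information. Example 2 shows that the same rates for the initial regressions would not suffice.

Say that $g_j$ *lies on a monotone path* if $g_j=g_j^{\hat t}$, where

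- the family $(g_j^t)_{t\in\mathbb R}$ is determined by the training data;
- $g_j^t(x)$ is continuous and nondecreasing in $t$ for every $x$;
- $\hat t$ is any real random variable, which may use all the data and may differ between arms and folds.

AIPW uses the constant path $g_j^t=\hat m_j$. TMLE uses (4), which is monotone because $h_j>0$.

**Theorem.** *Suppose that Conditions 1–3 hold and that, in every fold, $g_0$ and $g_1$ lie on monotone paths. Then*
$$\hat\tau-\tau=\mathbb P_n\phi+o_{\mathbb P}(n^{-1/2}),\qquad \hat\sigma^2\xrightarrow{\ \mathbb P\ }\sigma^2.$$
*In particular, AIPW and TMLE are both efficient, $\sqrt n(\hat\tau-\tau)\rightsquigarrow N(0,\sigma^2)$, and $\hat\tau\pm z_{1-\alpha/2}\,\hat\sigma/\sqrt n$ has limiting coverage $1-\alpha$. The same holds if the estimates are computed within folds and averaged in proportion to fold size.*

The limiting variance printed in the original statement, $E[\phi]$, is a misprint for $E[\phi^2]$. Section S.3 extends the theorem to the practice of taking $[l,u]$ to be the observed range of $Y$.

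## 4. Two Examples

The proof does not use this section. Both examples have no covariates, $\pi_a=\pi_d=m_0=m_1=1/2$, and $[l,u]=[0,1]$. Thus $\tau=0$.

**Example 1** (*The variance ratio cannot go in the covariate*). In the trial, let $Y$ equal $0,1/2,1$ with probabilities $1/4,1/2,1/4$. Externally, let $Y$ be Bernoulli$(1/2)$, so that $r=1/2$. Use the true values as initial fits.

Then $H=W_1-W_0$ equals $2,-1,-1/2$ with probabilities $1/4,1/4,1/2$. Hence $EH^2=11/8$ and $\phi=2H(Y-1/2)$. Unweighted logistic regression on $H$ solves $\mathbb P_n[H\{Y-\operatorname{expit}(tH)\}]=0$. Expanding this smooth, monotone equation at zero gives $\hat t=\frac{16}{11}\mathbb P_n\phi+o_{\mathbb P}(n^{-1/2})$. The plug-in estimate over trial participants is therefore
$$\operatorname{expit}(2\hat t)-\operatorname{expit}(-\hat t)=\tfrac{12}{11}\,\mathbb P_n\phi+o_{\mathbb P}(n^{-1/2}).$$
Its limiting variance is $(12/11)^2\sigma^2$, although every fit is root-$n$ consistent.

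**Example 2** (*Rates for the initial fits do not suffice*). Let $Y$ be Bernoulli$(1/2)$ in all groups. For large $n$, put $s=n^{-1/8}$ and $\hat m_1=\hat\pi_d=1/2+s$, and let all other fits be exact. Both products in Condition 3 vanish at $g=\hat m$.

Here $h_0=(2+4s)/(3-2s)$. With $e_j=m_j^*-1/2$, equation (3) reads
$$e_1-\tfrac32h_0e_0=O_{\mathbb P}(n^{-1/2}).$$
At $t=cs$ we have $e_1=(1+c/2)s+o(s)$ and $e_0=-cs/6+o(s)$, so the left side is $(1+2c/3)s+o(s)$. By monotonicity, $\hat t/s\to-3/2$ and $e_0/s\to1/4$ in probability. The TMLE is thus
$$e_1-e_0=\frac{8s}{3-2s}\,e_0+O_{\mathbb P}(n^{-1/2})=\{\tfrac23+o_{\mathbb P}(1)\}\,n^{-1/4},$$
which is not root-$n$ consistent.

## 5. Discussion

For AIPW alone, our argument reduces to the familiar three-term decomposition, and the choice of comparison weight removes the algebra for the remainder. The main saving is that the same argument also covers TMLE and both variance estimates.

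The proof never differentiates the path or asks how $\hat t$ was chosen. It therefore applies unchanged to linear, probit, or truncated updates, and to separate parameters for the two arms. It does not cover procedures that also update the propensity scores, which lie outside the original theorem.

## Supporting Information

### S.1 Monotone Sums

We use Doob's inequality: partial sums $Z_1,\dots,Z_N$ of independent centered variables satisfy $E\max_kZ_k^2\le4EZ_N^2$.

**Lemma.** *Let $\xi_1,\dots,\xi_N$ be independent, centered, and square integrable. Let $c_1,\dots,c_N$ be nonrandom, continuous, nondecreasing functions on a set $S\subset\mathbb R$, with $|c_i|\le b_i$. Then*
$$E\sup_{t\in S}\Big|\sum_ic_i(t)\xi_i\Big|\le4\Big(\sum_ib_i^2E\xi_i^2\Big)^{1/2}.$$

**Proof.** Write
$$\sum_ic_i(t)\xi_i=\int_0^1\Big(\sum_{i:\,c_i(t)>vb_i}b_i\xi_i-\sum_{i:\,c_i(t)<-vb_i}b_i\xi_i\Big)\,dv.$$
For fixed $v$, the index sets of the first inner sum are nested as $t$ varies. That sum is therefore always a partial sum of the $b_i\xi_i$, taken in one nonrandom order. By Doob's inequality, its largest absolute value has mean at most $2(\sum_i b_i^2E\xi_i^2)^{1/2}$. The same holds for the second inner sum. Integrate over $v$. $\square$

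### S.2 Proof of the Theorem

Fix a fold and an arm $j$. Below, $\sum$ runs over the observations in this fold, and $E'$ denotes expectation given the split and the training data. Constants $C$ depend only on $\epsilon$ and $R$. We show that $\Delta_j=\psi_j(g,\hat\eta)-\psi_j(m,\eta)$ satisfies
$$n^{-1/2}\sum\Delta_j=o_{\mathbb P}(1),\qquad n^{-1}\sum\Delta_j^2=o_{\mathbb P}(1).\tag{5}$$

**Step 1: Decomposition.** Let $W=W_j(\eta)$, $\hat W=W_j(\hat\eta)$, and $\tilde W=W_j(\pi_a,\pi_d,\hat r)$. The denominator in $W_0$ is the conditional mean of its numerator given $X$, whatever function stands in place of $r$. Likewise $E[DA\mid X]=\pi_d\pi_a$. So in either arm
$$E'[D-\tilde W\mid X]=0.\tag{6}$$
With $e^t=g_j^t-m_j$ and $U=(\hat W-W)(Y-m_A)$, the definition of $\psi_j$ gives
$$\Delta_j=U+(D-\tilde W)\,e^{\hat t}+(\tilde W-\hat W)\,e^{\hat t}.\tag{7}$$

On the box in Condition 1, the weights are rational functions of $\eta$ with denominators at least $\epsilon^2$. They are therefore bounded and Lipschitz, which gives $\|\tilde W-\hat W\|\le Cd_j$ and $\|\hat W-W\|=o_{\mathbb P}(1)$. It follows that $\|U\|=o_{\mathbb P}(1)$, since for every $M$
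$$\|U\|^2\le M^2\|\hat W-W\|^2+C\,E\big[(Y-m_A)^2\,1\{|Y-m_A|>M\}\big].$$

**Step 2: An envelope.** Conditions 2 and 3 give $(1+\sqrt n\,d_j)\|e^{\hat t}\|=o_{\mathbb P}(1)$. Hence there are constants $\delta_n\to0$ such that, with probability tending to one, $\hat t$ belongs to
$$S=\{t:\|e^t\|\le\rho\},\qquad \rho=\frac{\delta_n}{1+\sqrt n\,d_j}.$$
The set $S$ and the function $b=\sup_{t\in S}|e^t|$ depend only on the training data. (Empty suprema are zero.) By monotonicity, $b$ is the larger of the two limits of $|e^t|$ along sequences in $S$ tending to $\inf S$ and to $\sup S$. Fatou's lemma gives $\|b\|\le2\rho$.

**Step 3: Bounding the terms.** We have
$$
\begin{aligned}
E'\Big|n^{-1/2}\sum U\Big|&\le\|U\|,\\
E'\sup_{t\in S}\Big|n^{-1/2}\sum(D-\tilde W)e^t\Big|&\le C\|b\|\le C\delta_n,\\
E'\,n^{-1/2}\sum|\tilde W-\hat W|\,b&\le C\sqrt n\,d_j\|b\|\le C\delta_n,\\
E'\,n^{-1}\sum(U^2+b^2)&\le\|U\|^2+4\delta_n^2.
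\end{aligned}\tag{8}
$$
The first line holds because the summands are conditionally independent and, by (1), centered. For the second, condition also on the covariates in the fold. Apply the Lemma with $c_i(t)=e^t(X_i)$ and $\xi_i=D_i-\tilde W_i$, which is bounded and, by (6), centered. Then average over the covariates using Jensen's inequality. The third line is Cauchy–Schwarz, and the fourth follows from $\|b\|\le2\delta_n$.

Every right side is $o_{\mathbb P}(1)$. By the conditional Markov inequality, so is every variable under $E'$. On the event $\hat t\in S$, the first three variables bound the normalized sums of the three terms in (7), and $\Delta_j^2\le C(U^2+b^2)$. This proves (5).

**Step 4: Conclusion.** Put $\Delta=\Delta_1-\Delta_0$. Combining (5) over arms and folds gives $\mathbb P_n\Delta=o_{\mathbb P}(n^{-1/2})$ and $\mathbb P_n\Delta^2=o_{\mathbb P}(1)$. By definition,
$$\hat q(\hat\tau-\tau)=q\,\mathbb P_n\phi+\mathbb P_n\Delta,\qquad \hat q\hat\phi-q\phi=\Delta-D(\hat\tau-\tau).$$
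Since $\hat q\to q>0$ and $\mathbb P_n\phi=O_{\mathbb P}(n^{-1/2})$, the first identity yields the expansion of $\hat\tau$. The second then yields $\mathbb P_n(\hat q\hat\phi-q\phi)^2=o_{\mathbb P}(1)$. Hence $\hat\sigma\to\sigma$ in probability, by the triangle inequality and the law of large numbers.

Normality and coverage follow from the central limit theorem and Slutsky's lemma. An estimator that is asymptotically linear in the efficient influence curve is regular and efficient (van der Vaart, 1998, Lemma 25.23). Finally, both identities also hold within each fold, and averaging the resulting expansions proves the last assertion. $\square$

### S.3 TMLE with the Observed Range

**Corollary.** *If $EY^2<\infty$, the Theorem remains true for TMLE when $l$ and $u$ are the smallest and largest observed outcomes.*

**Proof.** Only (5) needs to be checked. Order the $N$ observations of the fold by outcome, breaking ties with independent uniform marks. Add the first and last, with their indices, to the training data. The paths (4) are then determined by the training data.

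Conditionally, the other $N-2$ observations are independent draws from $\mathbb P(\cdot\mid B)$, where $B$ is the event of falling between those two. Their joint density relative to $\mathbb P^{N-2}$ is at most $\kappa=\mathbb P(B)^{-N}$. Thus (8) holds for them with each right side multiplied by $\kappa$. Now $1-\mathbb P(B)$ is a sum of two uniform spacings and has mean $2/(N+1)$. So $\kappa=O_{\mathbb P}(1)$, and (5) follows for these observations.

Since $l\le g_j\le u$, each of the two remaining terms satisfies
$$|\Delta_j|\le C\max_{i\le n}\{|Y_i|+|m_j(X_i)|\}.$$
We have $Em_j^2\le EY^2/\epsilon^2$, because $\Pr(A=j\mid X)\ge\epsilon^2$. The maximum of $n$ identically distributed square-integrable variables is $o_{\mathbb P}(\sqrt n)$, so these two terms do not affect (5). $\square$
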